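# Routing to LLM Experts When Users React and Feedback Is Secret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei et al. (2026) route $T$ prompts with $d$ features among $K$ LLM experts, using $m$ feedback queries. We determine how far their regret bounds can be improved when users react to past responses but do not see which rounds are queried. Let $z=T/m$. Once $T$ and $m$ exceed explicit polynomials in $K$, $d$ and $\log T$, the minimax regret with full-information feedback is
$$\tilde\Theta\Big(\sqrt{dT}\,\big(\sqrt z+\min\{(Kz)^{1/4},\sqrt d\}\big)\Big).$$
With bandit feedback it is $\sqrt K$ times larger. Reacting users therefore cost nothing, up to logarithms, when $z\ge\min\{K,d\}$. With more feedback, the optimal regret either decreases only as $m^{-1/4}$ or stays flat. We also give a one-dimensional example in which both algorithms of Wei et al. have linear regret.

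## 1 Introduction

A router sends each prompt to one of several *large language models (LLMs)*. Judging a response is expensive, so the router must learn from a small part of its traffic. Wei et al. (2026) model this with linear rewards and a budget of $m$ queries, which may look back at earlier rounds. They state upper bounds of $\tilde O(dT/\sqrt m)$ for full information and $\tilde O(dT\sqrt{K/m})$ for bandit feedback. Their lower bounds are $\Omega(T\sqrt{d/m})$ and, by a construction with $K\le d$, $\Omega(TK/\sqrt m)$.

Users read responses before they write new prompts. We therefore let prompts depend on past decisions and rewards, while the router's queries remain unobserved. When every round gives feedback, Jin (2026) shows that adaptive contexts cost a factor $K^{1/4}$ in linear bandits with $K\le d$ actions. A feedback budget usually costs a factor $\sqrt z$. One might expect the two factors to multiply. They do not.

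Put $\kappa=1$ for full information and $\kappa=K$ for bandit feedback. The minimax regret has three regimes.

| Rounds per query | Minimax regret, up to logarithms |
|---|---|
| $z\ge\min\{K,d\}$ | $T\sqrt{\kappa d/m}$ |
| $d^2/K\le z\le d$ | $d\sqrt{\kappa T}$ |
| $z\le\min\{K,d^2/K\}$ | $\sqrt{\kappa d}\,K^{1/4}\,T^{3/4}m^{-1/4}$ |

Our contributions are:

1. We prove these lower bounds for all randomized routers, even with unrestricted look-back (Theorems 3.2 and 4.2).
2. We match them with a router that queries only the current round (Theorems 3.1 and 4.1). In units of $\sqrt{\kappa dT}$, it replaces the product $\sqrt z\cdot\sqrt d$ of Wei et al. by at most the sum $\sqrt z+\sqrt d$.
3. We show that their look-back rule can cause linear regret, even when half of all rounds are queried (Proposition 5.1).

**Technical Novelty:** The error of a router has two parts. One is the error it would still have if it queried every round. Users can compute and exploit this part. The other comes from the choice of queried rounds, which users can learn about only through routing decisions. We prevent them from exploiting the second part, and we find the exact price of the first when only $m$ queries are available to detect an attack. We build on Jin's planting and repair arguments and on the hierarchy of estimators of Gribelyuk et al. (2026). Appendix B says what we take from each.

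**Outline:** Section 2 defines the model. Sections 3 and 4 treat the two kinds of feedback, and Section 5 gives the example. Complete proofs are in Appendix A.

## 2 Problem Setting

**Notation:** We write $[K]=\{1,\dots,K\}$, $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, $e_i$ for a standard basis vector, and $\otimes$ for the Kronecker product. Throughout, $K\ge2$, $1\le m\le T$, and
$$z=T/m,\qquad \psi=\min\{(Kz)^{1/4},\sqrt d\},\qquad \Lambda=\lceil20\log_2T\rceil .$$

**Problem Formulation:** Expert $a$ has an unknown parameter $\theta_a\in\mathbb R^d$ with $\|\theta_a\|\le1$. In round $t$, the router sees a prompt $x_t$ with $\|x_t\|\le1$ and serves an expert $a_t$. The rewards are
$$r_{t,a}=\mu_{t,a}+\eta_{t,a},\qquad \mu_{t,a}=\langle\theta_a,x_t\rangle .$$
The noise variables are independent and satisfy $\mathbb Ee^{\lambda\eta_{t,a}}\le e^{\lambda^2/2}$ for all real $\lambda$. The regret is
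$$\mathsf{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\max_a\mu_{t,a}-\mu_{t,a_t}\big).$$

Users are *reactive*. They know the parameters and the router's algorithm, and they choose $x_t$ as a randomized function of $(x_s,a_s,r_s)_{s<t}$. They do not observe the router's coins or queries.

**Limited Feedback:** After serving an expert, the router may query the current round or earlier rounds, at most $m$ times in total. A query of round $s$ reveals $(r_{s,a})_{a\in G_s}$, where $G_s=[K]$ with full information and $G_s=\{a_s\}$ with bandit feedback.

We call the possible sets $G_s$ *groups*. There are $\kappa$ groups, each of size $k=K/\kappa$. Define
$$V_{t,a}=I+\sum_{s\le t:\,a\in G_s}x_sx_s^\top,\qquad
\hat\theta_{t,a}=V_{t,a}^{-1}\sum_{s\le t:\,a\in G_s}r_{s,a}x_s,\qquad
w_{t,a}=\|x_t\|_{V_{t-1,a}^{-1}} .$$
The matrix depends only on the group $G$ of $a$, so we also write $V_{t,G}$. The router knows these matrices. It cannot compute $\hat\theta_{t,a}$ without querying every round.

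## 3 Full-Information Feedback

### 3.1 Algorithm

Our router, $\mathtt{SecretFeed}$, imitates the predictions of $\hat\theta_{t,a}$ from secret samples. It then competes with all policies that correct these predictions a few times. In this section $G_t=[K]$, but we keep the group notation for reuse in Section 4. Set
$$p=\frac1{z\Lambda^4},\qquad \sigma=\frac{4\Lambda}{\sqrt p},\qquad \alpha_0=\frac{2\Lambda^{7/2}}{\sqrt p},\qquad \beta=\alpha_0+2\sqrt{d\Lambda},$$
$$\alpha=\max\{\alpha_0,\,2\sqrt\Lambda\,\psi\},\qquad N=K\lfloor3d\Lambda/\alpha^2\rfloor .$$

**Secret samples.** A *dyadic interval* is a set $\{(i-1)2^j+1,\dots,i2^j\}\subseteq[T]$. Each round lies in at most $\Lambda/10$ of them. Each prefix $[t-1]$ is a disjoint union of at most $\Lambda/10$ of them.

After serving $a_t$, put
$$h_t=1+k\beta^2w_{t,a_t}^2,\qquad p_t=\min\{1,ph_t\}.$$
For each dyadic $\mathcal I\ni t$ and each $\ell\in[\Lambda]$, toss a coin $B_{t,\mathcal I,\ell}$ of bias $p_t$. Toss one more coin $Z_t$ of bias $p$. Query round $t$ if any of these coins equals one.

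Let $f_{s,a}$ be the prediction (1) below, and let $\bar f_{s,a}$ be its value clipped to $[-1,1]$. When $\mathcal I$ ends, let $V_{\mathcal I,G}=V_{\max\mathcal I,G}$ for each group $G$, and define
$$v_s=(V_{\mathcal I,G}^{-1/2}x_s)\otimes(r_{s,a}-\bar f_{s,a})_{a\in G},\qquad
\nu=\sum_sv_s,\qquad Y_\ell=\sum_s\frac{B_{s,\mathcal I,\ell}}{p_s}v_s .$$
The sums run over $s\in\mathcal I$ with $G_s=G$. The router can compute each $Y_\ell$, but not $\nu$.

**Cascades.** The vectors $Y_\ell$ of a pair $(\mathcal I,G)$ are accessed only through the following *cascade*. Put $Y_0=0$ and $\tau=4\sigma\sqrt\Lambda$, and initialize $u_1=\dots=u_\Lambda=0$. A *question* is a unit vector $\phi$, answered as follows.

> For $\ell=1,\dots,\Lambda$: while $y=\langle Y_\ell-Y_{\ell-1}-u_\ell,\phi\rangle$ has $|y|>\tau$, set $u_\ell\leftarrow u_\ell+\tau\,\mathrm{sign}(y)\,\phi$.
>
> Return $\mathrm{Ans}_{\mathcal I,G}(\phi)=\langle u_1+\dots+u_\Lambda,\phi\rangle$.

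The $u_\ell$ persist between questions. Other nonzero vectors are answered by normalizing and rescaling, and zero is answered by zero. For $a\in G$, the prediction is
$$f_{t,a}=x_t^\top V_{t-1,G}^{-1}\sum_{s<t:\,G_s=G}\bar f_{s,a}x_s+\sum_{\mathcal I}\mathrm{Ans}_{\mathcal I,G}\big((V_{\mathcal I,G}^{1/2}V_{t-1,G}^{-1}x_t)\otimes e_a\big),\tag{1}$$
where $\mathcal I$ ranges over the dyadic decomposition of $[t-1]$.

**Routing.** This step adapts Jin's Repair-IX. Let $\Pi$ contain all lists of at most $N$ *repairs* $(t,a,\pm)$. A list $\pi$ maintains offsets $c^\pi_a\in\mathbb R^d$, initially zero. Its repair $(t,a,\pm)$ adds $\pm\alpha x_t/w_{t,a}$ to $c^\pi_a$ in round $t$, and does nothing if $x_t=0$. The list then recommends
$$\pi_t\in\arg\max_a\big\{f_{t,a}+x_t^\top V_{t-1,a}^{-1}c_a^\pi+3\alpha w_{t,a}\big\}.$$

The router draws $\pi$ with probability proportional to $\exp(-\gamma\sum_{s<t}\hat L_{s,\pi_s})$ and serves $\pi_t$. Here $\gamma=\sqrt{p\log|\Pi|/(\kappa T)}$. To define the losses, let $q_t$ be the distribution of $a_t$, let $\tilde r_{t,a}$ be the reward clipped to $[-\Lambda,\Lambda]$, and let $b_{t,a}=\min\{2,6\alpha w_{t,a}\}$. For $a\in G$, set
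$$L_{t,a}=\frac{\Lambda+2-\tilde r_{t,a}-b_{t,a}}{3\Lambda}\in[0,1],\qquad
\hat L_{t,a}=\frac{Z_t\,\mathbf 1[G_t=G]\,L_{t,a}}{p\,q_t(G)+\gamma}.$$
If $N=0$, there is one list and no weights are needed. If a query would exceed the budget, the router stops querying and serves expert 1 from then on.

### 3.2 Main Results

**Theorem 3.1.** *Let $T\ge Kd^2$ and $m\ge Kd\Lambda^{10}$. With full-information feedback and any reactive users, $\mathtt{SecretFeed}$ satisfies*
$$\mathsf{Reg}(T)=O\big(\Lambda^6\sqrt{dT}\,(\sqrt z+\psi)\big).$$

*Proof Sketch.* Each level of a cascade is updated at most half as often as the level before it. The last level is therefore never updated, and users learn nothing that lets them bias its sample. This makes $f_{t,a}$ accurate to $\tilde O(\sqrt z)\,w_{t,a}$ as an estimate of $\langle\hat\theta_{t-1,a},x_t\rangle$. The remaining error is reduced to $O(\alpha w_{t,a})$ by $\tilde O(Kd/\alpha^2)$ repairs. Tolerating that error costs $\tilde O(\alpha\sqrt{dT})$, and finding the repairs costs $\tilde O(\sqrt{zTKd}/\alpha)$. See Appendix A.2.

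**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge Kd^2$ and $m\ge d\max\{K,d\}$. For every router with full-information feedback:*

*(a) some instance with prompts fixed in advance has $\mathsf{Reg}(T)\ge c\sqrt{dTz}$;*

*(b) if $d\ge C\log K$, some instance with reactive users has $\mathsf{Reg}(T)\ge c\sqrt{dT}\,\psi$.*

*The instances have standard Gaussian noise and $\|\theta_a\|\le1/2$.*

*Proof Sketch.* For (b), users pick a hidden expert and $D$ coordinates. They repeat a prompt aligned with the error that *all* past rewards leave in these coordinates. The prompt reveals nothing about which expert was picked, yet gives that expert an advantage $\epsilon\asymp\sqrt{dD/T}$. Users can do this about $Kd/D$ times, and each attack takes about $\epsilon^{-2}$ queries to detect. The budget is insufficient while $D\lesssim\sqrt{Kz}$. See Appendix A.3.

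**Discussion:** If $d<C\log K$, then $\psi\le\sqrt{C\log K}$, and part (a) already matches Theorem 3.1 up to logarithms. The two theorems therefore determine the minimax regret whenever $T\ge Kd^2$ and $m\ge d\max\{d,K\Lambda^{10}\}$.

The mixed exponent $T^{3/4}m^{-1/4}$ arises because $T$ determines how large an error users can exploit, while $m$ determines how many attacks the router can detect. When $z\ge\min\{K,d\}$, we have $\psi\le\sqrt z$. The whole $\sqrt d$ gap of Wei et al. can then be removed without knowing the prompts in advance.

## 4 Bandit Setting

### 4.1 Algorithm

We run $\mathtt{SecretFeed}$ with $G_t=\{a_t\}$, so that $k=1$ and $\kappa=K$. Each expert now has its own covariance matrix and its own cascades.

### 4.2 Main Results

**Theorem 4.1.** *Let $T\ge Kd^2$. With bandit feedback and any reactive users, $\mathtt{SecretFeed}$ satisfies*
$$\mathsf{Reg}(T)=O\big(\Lambda^6\sqrt{KdT}\,(\sqrt z+\psi)\big).$$

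**Theorem 4.2.** *Theorem 3.2 holds for routers with bandit feedback, with both lower bounds multiplied by $\sqrt K$. The users in part (b) observe only the served experts and their rewards.*

We prove these together with their full-information versions. Part (a) improves the lower bound $TK/\sqrt m$ of Wei et al. by a factor $\sqrt{d/K}$. Part (b) shows that the resulting rate $T\sqrt{Kd/m}$ is still unattainable when $z\ll\min\{K,d\}$. For $K\ge d^2$, increasing the budget from $T/d$ all the way to $T$ changes the optimal regret only by logarithmic factors.

## 5 An Example Where Looking Back Fails

The algorithms $\mathtt{LimFullFeed}$ and $\mathtt{LimBanFeed}$ of Wei et al. query the unqueried past prompt that most increases the determinant of the covariance matrix. The first is greedy and queries every $z$ rounds. The second is optimistic and queries one of an expert's own prompts after every $z$ uses of that expert.

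Reactive users can influence this choice after seeing a reward. A user who repeats a prompt slightly more emphatically displaces the original prompt from the sample.

**Proposition 5.1.** *Let $d=1$, $K=2$, and let $z\ge2$ be an integer. There is an instance with bounded noise, whose users observe only the served experts and their rewards, on which both algorithms have*
$$\mathsf{Reg}(T)\ge\frac T8\Big(1-O\Big(\frac{\lambda+\log T}{m}\Big)\Big).$$
*Here $\lambda>0$ is their ridge parameter, ties are broken by a fixed order, and $\mathtt{LimBanFeed}$ uses its prescribed confidence width.*

The proof is in Appendix A.4. The example does not contradict a guarantee for prompts fixed in advance. It shows that the usual tolerance of linear bandit algorithms for adaptive contexts is lost when queries look back.

## 6 Conclusions

We determined the minimax regret of routing with limited feedback against reactive users, up to logarithms, in both feedback models. The familiar $m^{-1/2}$ law holds while at most a $1/\min\{K,d\}$ fraction of the traffic is queried. No router can sustain it for substantially larger budgets.

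## Limitations

The router enumerates exponentially many repair lists unless $N=0$, which holds when $z\ge d$ or $Kz\ge d^2$. We have not optimized the logarithmic factors. We do not determine the regret outside the stated ranges of $T$ and $m$. The users in Theorem 3.2(b) observe the past rewards of all experts.

## Appendix A Detailed Proofs

### A.1 Three Lemmas on Secret Samples

The assumption $T\ge Kd^2$ gives $Kd\le T$ and $\Lambda\ge20$. We use the following consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3). For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z).\tag{2}$$

**Lemma A.1.** *Let $X_1,\dots,X_t$, with $t\le T$, be adapted positive semidefinite $n\times n$ matrices with conditional means $\bar X_s$. Let $0\prec W_1\preceq\dots\preceq W_t$ be predictable. Suppose $X_s\preceq W_s$ for all $s$, and $\sum_s\bar X_s\preceq W_t$. Then $\sum_sX_s\preceq2\Lambda W_t$ with probability at least $1-nTe^{-\Lambda}$.*

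*Proof.* Put $g(y)=e^y-1-y$, $M_s=\sum_{j\le s}(X_j-2\bar X_j)$, $\Phi_0=0$, and
$$\Phi_s=\operatorname{tr}g(W_s^{-1/2}M_sW_s^{-1/2}).$$
Let $A=W_s^{-1/2}M_{s-1}W_s^{-1/2}$. Increasing $W$ moves every ratio $y^\top My/y^\top Wy$ toward zero without changing its sign. By the min–max theorem, it does the same to each eigenvalue of $W^{-1/2}MW^{-1/2}$. Hence $\operatorname{tr}g(A)\le\Phi_{s-1}$.

The matrix $Z=W_s^{-1/2}X_sW_s^{-1/2}$ lies between $0$ and $I$. Condition on the past and write $\bar Z=\mathbb EZ$. Then $\log\mathbb Ee^Z\preceq\mathbb Ee^Z-I\preceq2\bar Z$. Applying (2) with $H=A-2\bar Z$ gives
$$\mathbb E[\Phi_s\mid\text{past}]\le\operatorname{tr}e^A-n-\operatorname{tr}A+\operatorname{tr}\bar Z\le\Phi_{s-1}+n .$$
Thus $\mathbb E\Phi_t\le nT$. If the conclusion fails, then $\Phi_t\ge g(2\Lambda-2)\ge e^\Lambda$. Markov's inequality finishes the proof. ∎

Call a random vector $Y$ a *$\sigma$-estimate* of $\nu$ if there is a set $E$ with $\Pr(Y\notin E)\le T^2e^{-\Lambda}$ and
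$$\mathbb E\big[e^{\langle u,Y-\nu\rangle}\mathbf 1[Y\in E]\big]\le e^{\sigma^2\|u\|^2/2}\quad\text{for all }u .$$
We allow $E$ to be any event determined by the coins that generate $Y$, and write $\mathbf 1_E$ for its indicator. Independent estimates are those generated by independent coins.

**Lemma A.2.** *Fix at most $T$ vectors $v_s\in\mathbb R^n$, where $n\le T$, and numbers $p_s\in(0,1]$. With $\rho=5\Lambda/p$, suppose*
$$\sum_{s:\,p_s<1}\frac{v_sv_s^\top}{p_s}\preceq\rho I,\qquad \|v_s\|^2\le\rho p_s^2\ \text{ whenever }p_s<1 .\tag{3}$$
*If the $B_s$ are independent coins of bias $p_s$, then $\sum_sB_sv_s/p_s$ is a $\sigma$-estimate of $\sum_sv_s$.*

*Proof.* The vectors $\xi_s=(B_s/p_s-1)v_s$ have mean zero, and they vanish when $p_s=1$. By (3), $\|\xi_s\|^2\le\rho$ and $\sum_s\mathbb E\xi_s\xi_s^\top\preceq\rho I$. Lemma A.1 with $W_s=\rho I$ shows that
$$E=\Big\{\sum_s\xi_s\xi_s^\top\preceq2\Lambda\rho I\Big\}$$
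has the required probability.

Put $y_s=\langle u,\xi_s\rangle$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. It gives
$$\mathbb E\exp\sum_s(y_s-y_s^2/2)\le e^{\rho\|u\|^2/2}.$$
On $E$ we have $\sum_sy_s^2\le2\Lambda\rho\|u\|^2$. The claim follows because $(2\Lambda+1)\rho\le\sigma^2$. ∎

**Lemma A.3.** *Let $Y_1,\dots,Y_\Lambda$ be independent $\sigma$-estimates of a fixed $\nu\in\mathbb R^n$, where $n\le T$ and $\|\nu\|\le\sigma T$. Suppose the cascade receives at most $T^2$ questions, each a fixed function of its earlier answers. With probability at least $1-2\Lambda T^2e^{-\Lambda}$, every question satisfies*
$$|\mathrm{Ans}(\phi)-\langle\nu,\phi\rangle|\le5\Lambda^{3/2}\sigma\|\phi\| .$$

*Proof.* Scale so that $\sigma=1$ and $\tau^2=16\Lambda$. Let $E_\ell$ be the event associated with $Y_\ell$, and put $D_\ell=Y_\ell-Y_{\ell-1}$. Let $n_\ell$ be the total number of updates at level $\ell$, with $n_{\Lambda+1}=0$.

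Each update decreases $\|D_\ell-u_\ell\|^2$ by more than $\tau^2$. Hence all loops terminate, and the final vectors satisfy
$$16\Lambda n_\ell\le2\langle D_\ell,u_\ell\rangle-\|u_\ell\|^2\le\|D_\ell\|^2 .\tag{4}$$

*Updates become rarer.* Fix $\ell\ge2$ and condition on all $Y_j$ with $j\notin\{\ell-1,\ell\}$. For every fixed $u$,
$$\mathbb E\big[e^{(2\langle D_\ell,u\rangle-\|u\|^2)/4}\,\mathbf 1_{E_{\ell-1}\cap E_\ell}\big]\le1 .\tag{5}$$
Only levels $\ell-1$, $\ell$ and $\ell+1$ read the two remaining vectors. Record each of their updates by its level, question number and sign. This record determines the whole interaction, because all other levels and all questions can be replayed from it. In particular, it determines the final $u_\ell$.

There are at most $(6T^2)^j$ records of length $j$. Apply (5) and Markov's inequality at threshold $e^{(j+1)\Lambda}$ to each of them. The total failure probability is at most
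$$\sum_{j\ge0}(6T^2)^je^{-(j+1)\Lambda}\le2e^{-\Lambda}.$$
Outside this failure event, on $E_{\ell-1}\cap E_\ell$, (4) gives $4n_\ell<n_{\ell-1}+n_\ell+n_{\ell+1}+1$. Since the counts are integers,
$$3n_\ell\le n_{\ell-1}+n_{\ell+1}.$$
If this holds for all $\ell\ge2$, backward induction from $n_{\Lambda+1}=0$ yields $n_\ell\le n_{\ell-1}/2$.

*The last level is never updated.* For every fixed unit vector $\phi$, the definition of an estimate gives
$$\Pr\big(|\langle Y_\ell-\nu,\phi\rangle|>\tau,\ E_\ell\big)\le2e^{-8\Lambda}.\tag{6}$$
Apply this to the coordinates of $Y_1$. Outside these failure events, on $E_1$, we have $\|Y_1\|\le T+\tau\sqrt T$. By (4), $n_1\le4T^2<2^{\Lambda-1}$. Therefore $n_\Lambda=0$.

*Accuracy.* Consider the interaction in which level $\Lambda$ is switched off. Its questions are independent of $(Y_\Lambda,E_\Lambda)$, so (6) applies to each of them with $\ell=\Lambda$. When $n_\Lambda=0$, they are the actual questions. By telescoping, each answer is within $\Lambda\tau$ of $\langle Y_\Lambda,\phi\rangle$. Its error is thus at most $(\Lambda+1)\tau\le5\Lambda^{3/2}$.

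The total failure probability is at most
$$\Lambda T^2e^{-\Lambda}+2\Lambda e^{-\Lambda}+2(T+T^2)e^{-8\Lambda}\le2\Lambda T^2e^{-\Lambda}.\qquad∎$$

### A.2 Proof of Theorems 3.1 and 4.1

We may assume $m\ge Kd\Lambda^{10}$ in both theorems, since otherwise Theorem 4.1 follows from $\mathsf{Reg}(T)\le2T$. We analyze the router without its budget cap. Step 1 shows that the cap changes the regret by $O(1)$.

**Step 1: the budget.** We have $w^2\le2\log(1+w^2)$ for $w\le1$, and $\log\det V_{T,G}\le d\log(1+T)\le d\Lambda/10$. The matrix determinant lemma therefore gives
$$\sum_tw_{t,a_t}^2\le2\sum_G\log\det V_{T,G}\le\kappa d\Lambda/5 .\tag{7}$$
Using $\beta^2\le8\Lambda^7/p+8d\Lambda$ and $T\ge Kd^2$, we get
$$\sum_th_t\le2T\Lambda^2+2Kd\Lambda^8/p .$$
Round $t$ is queried with conditional probability at most $\Lambda^2ph_t/10+p\le\Lambda^2ph_t/8$. These probabilities sum to at most $m/4+Kd\Lambda^{10}/4\le m/2$. Hence the number $Q$ of queries satisfies $\mathbb Ee^Q\le e^{(e-1)m/2}$, and $\Pr(Q>m)\le e^{-m/8}\le1/T$.

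**Step 2: few repairs suffice.** This step is Jin's argument. Let $\mathcal F_t$ be generated by all coins of the router and the users, together with $\eta_1,\dots,\eta_t$. Then $x_t$ and $a_t$ are $\mathcal F_{t-1}$-measurable.

Fix $a$ and put $S_t=\sum_{s\le t:\,a\in G_s}\eta_{s,a}x_s$. Define an ideal offset $c$, initially zero. In round $t$, while
$$|x_t^\top V_{t-1,a}^{-1}(S_{t-1}+c)|>\alpha w_{t,a},$$
apply the repair whose sign is opposite to the expression inside the absolute value. Each repair decreases $\|S_{t-1}+c\|^2_{V_{t-1,a}^{-1}}$ by more than $\alpha^2$.

Let $c_t$ and $N_t$ be the offset and the number of repairs after round $t$. Both are $\mathcal F_{t-1}$-measurable. Define
$$M_t=\frac{\exp\big(\frac12\|S_t+c_t\|_{V_{t,a}^{-1}}^2+\frac12\alpha^2N_t\big)}{\sqrt{\det V_{t,a}}}
=\frac{e^{\alpha^2N_t/2}}{(2\pi)^{d/2}}\int e^{\langle y,S_t+c_t\rangle-\frac12\|y\|_{V_{t,a}}^2}\,dy .$$
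The first form shows that repairs do not increase $M$. The second form and sub-Gaussianity show that a new observation does not increase its conditional mean. So $M_t$ is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$\|S_t+c_t\|^2_{V_{t,a}^{-1}}+\alpha^2N_t\le\log\det V_{t,a}+2\Lambda\le3d\Lambda\quad\text{for all }t .$$
When this holds for every $a$, the ideal repairs form a list $\pi^*\in\Pi$.

The same argument without repairs gives $\|S_t\|^2_{V_{t,a}^{-1}}\le3d\Lambda$ for all $t$, with the same probability. Also,
$$\langle\hat\theta_{t-1,a},x_t\rangle-\mu_{t,a}=x_t^\top V_{t-1,a}^{-1}(S_{t-1}-\theta_a),\qquad |x_t^\top V_{t-1,a}^{-1}\theta_a|\le w_{t,a}.$$
Thus, except with probability $2Ke^{-\Lambda}$, for all $t$ and $a$,
$$|\langle\hat\theta_{t-1,a},x_t\rangle-\mu_{t,a}|\le2\sqrt{d\Lambda}\,w_{t,a},\tag{8}$$
$$|\langle\hat\theta_{t-1,a},x_t\rangle+x_t^\top V_{t-1,a}^{-1}c_a^{\pi^*}-\mu_{t,a}|\le2\alpha w_{t,a}.\tag{9}$$

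**Step 3: the noise is well spread.** Except with probability $2T^2e^{-\Lambda}$, every noise variable has $|\eta_{t,a}|\le\sqrt{2\Lambda}$. For a group $G$, write $\eta_{s,G}=(\eta_{s,a})_{a\in G}$. Apply Lemma A.1 with $W_s=V_{s,G}\otimes I_k$ and
$$X_s=\mathbf 1\big[G_s=G,\ \|\eta_{s,G}\|_\infty\le\sqrt{2\Lambda}\big]\,h_s^{-1}\,x_sx_s^\top\otimes\eta_{s,G}\eta_{s,G}^\top .$$
We have $X_s\preceq W_s$ because $2k\Lambda w_{s,a_s}^2\le h_s$. The noise coordinates are independent, with mean zero and variance at most one. Hence $\bar X_s\preceq\mathbf 1[G_s=G]\,x_sx_s^\top\otimes I_k$. Except with further probability $T^3e^{-\Lambda}$, we conclude that for all $t$ and $G$,
$$\sum_{s\le t:\,G_s=G}h_s^{-1}x_sx_s^\top\otimes\eta_{s,G}\eta_{s,G}^\top\preceq2\Lambda\,V_{t,G}\otimes I_k .\tag{10}$$

**Step 4: the cascades are accurate.** Call a pair $(\mathcal I,G)$ *regular* if its vectors satisfy (3) and $\|\nu\|\le\sigma T$. Generate its coins by comparing $p_s$ with uniform variables reserved for this pair. Condition on all other randomness, including all noise.

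Users do not see queries, and each component of the router uses only the rewards selected by its own coins. The reserved variables therefore affect the prompts, the actions and the other components only through this cascade's answers. No answer is given before $\mathcal I$ ends. So the conditioning fixes all $v_s$ and $p_s$ of the pair, and each later question is a fixed function of the earlier answers.

Lemmas A.2 and A.3 now apply whenever the pair is regular. There are at most $2T^2$ pairs. Except with probability $4\Lambda T^4e^{-\Lambda}$, every regular pair answers all its questions with the accuracy of Lemma A.3.

Let $\mathcal E$ be the intersection of the good events of Steps 2–4. Then $\Pr(\mathcal E^c)\le1/T$. We claim that on $\mathcal E$,
$$|f_{t,a}-\langle\hat\theta_{t-1,a},x_t\rangle|\le\alpha_0w_{t,a}\quad\text{for all }t,a .\tag{11}$$

We use induction on $t$. Take a pair $(\mathcal I,G)$ used in round $t$ and a round $s$ of that pair. Write $w_s=w_{s,a_s}$ and $\delta_s=(\mu_{s,a}-\bar f_{s,a})_{a\in G}$. Clipping cannot increase the distance to $\mu_{s,a}\in[-1,1]$. By (8) and the induction hypothesis,
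$$\|\delta_s\|^2\le k\beta^2w_s^2\le h_s .$$
The second factor of $v_s$ is $\eta_{s,G}+\delta_s$, and its outer product is at most $2\eta_{s,G}\eta_{s,G}^\top+2h_sI_k$. If $p_s<1$, then $p_s=ph_s$. Using (10) and $\beta^2\ge1/p$, we obtain
$$\sum_{s:\,p_s<1}\frac{v_sv_s^\top}{p_s}\preceq\frac{4\Lambda+2}{p}\,I,\qquad
\|v_s\|^2\le w_s^2(4k\Lambda+2h_s)\le\frac{(4\Lambda+2)h_s^2}{\beta^2}\le\rho(ph_s)^2 .$$
This proves (3). The outer products of the vectors $V_{\mathcal I,G}^{-1/2}x_s$ sum to at most $I$, so
$$\|\nu\|^2\le\sum_s\sum_{a\in G}(r_{s,a}-\bar f_{s,a})^2\le kT(\sqrt{2\Lambda}+2)^2\le\sigma^2T^2 .$$
The pair is therefore regular.

With exact answers, (1) would equal $\langle\hat\theta_{t-1,a},x_t\rangle$. Each question in (1) has norm at most $w_{t,a}$, because $V_{\mathcal I,G}\preceq V_{t-1,G}$. The total error is at most $(\Lambda/10)\cdot5\Lambda^{3/2}\sigma w_{t,a}=\alpha_0w_{t,a}$. This proves (11).

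**Step 5: competing with the repair lists.** We follow the implicit-exploration analysis of Neu (2015). In this step, conditional expectations are given $x_t$ and everything before round $t$. Let $\bar L_{t,a}$ be the conditional mean of $L_{t,a}$, and put
$$R=\sum_t\bar L_{t,a_t}-\min_{\pi\in\Pi}\sum_t\bar L_{t,\pi_t}.$$
If $N=0$, then $R=0$. Suppose $N>0$. For $a\in G$, write $o_{t,a}=p\,q_t(G)$. Summing over experts with $q_t(a)>0$, we have $\sum_aq_t(a)/o_{t,a}\le\kappa/p$.

The inequality $y/(1+y)\le\log(1+y)$ gives
$$e^{\gamma\hat L_{t,a}}\le1+\gamma Z_t\mathbf 1[a\in G_t]L_{t,a}/o_{t,a}.$$
The right side has conditional mean at most $e^{\gamma\bar L_{t,a}}$. Iterating over $t$, summing over $\pi$, and applying Jensen's inequality yields
$$\mathbb E\max_\pi\sum_t(\hat L_{t,\pi_t}-\bar L_{t,\pi_t})\le\frac{\log|\Pi|}\gamma .$$
The exponential weights inequality for nonnegative losses is
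$$\sum_{t,a}q_t(a)\hat L_{t,a}-\min_\pi\sum_t\hat L_{t,\pi_t}\le\frac{\log|\Pi|}\gamma+\frac\gamma2\sum_{t,a}q_t(a)\hat L_{t,a}^2 .$$
In each round, $\sum_aq_t(a)\hat L_{t,a}^2$ has conditional mean at most $\kappa/p$. The bias $\sum_aq_t(a)(\bar L_{t,a}-\hat L_{t,a})$ has conditional mean at most $\gamma\kappa/p$. Combining these bounds,
$$\mathbb ER\le\frac{2\log|\Pi|}\gamma+\frac{2\gamma\kappa T}p=4\sqrt{\kappa T\log|\Pi|/p}.$$
Since $N>0$, we have $\psi=(Kz)^{1/4}$. Also, $\log|\Pi|\le N\log(2KT+1)\le N\Lambda\le Kd\Lambda/\psi^2$. Therefore
$$\mathbb ER\le4\Lambda^{5/2}\sqrt{\kappa dT}\,\psi .\tag{12}$$

**Step 6: the regret.** On $\mathcal E$, (9) and (11) show that the repaired predictions of $\pi^*$ have error at most $3\alpha w_{t,a}$. By optimism, and since mean rewards differ by at most 2,
$$\max_a\mu_{t,a}\le\mu_{t,\pi^*_t}+b_{t,\pi_t^*}.$$
Clipping at $\pm\Lambda$ changes a mean reward by at most $\int_{\Lambda-1}^\infty2e^{-y^2/2}dy\le1/T$. Hence, on $\mathcal E$, the cumulative gap is at most
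$$3\Lambda R+\sum_tb_{t,a_t}+2 .$$
By (7) and Cauchy–Schwarz, $\sum_tb_{t,a_t}\le3\alpha\sqrt{\kappa dT\Lambda}$. Since $|R|\le T$, the event $\mathcal E^c$ adds only $O(\Lambda)$ in expectation. Substituting (12) and $\alpha_0=2\Lambda^{11/2}\sqrt z$ gives
$$\mathsf{Reg}(T)=O\big(\Lambda^6\sqrt{\kappa dT}\,(\sqrt z+\psi)\big).\qquad∎$$

### A.3 Proof of Theorems 3.2 and 4.2

Both constructions use $B$ *blocks* of $n=\lfloor T/B\rfloor\ge T/(2B)$ rounds. The prompt is constant within a block and is zero in leftover rounds.

The blocks are arranged in *phases* of at most $\lfloor K/2\rfloor$ blocks. Each block has a hidden expert $J$, drawn uniformly from the set $U$ of experts not yet used in its phase. Thus $|U|\ge\max\{2,K/2\}$.

Put $y=10m/B$. Call a block *cheap* if the router makes at most $y$ queries during it. At least nine tenths of the blocks are cheap. Call a block *solved* if it is cheap and $J$ is served in more than half of its rounds.

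**Lemma A.4.** *Condition on information that includes the router's coins and everything it could learn from earlier rounds. Suppose that the prompt is then fixed and $J$ is uniform on $U$. Suppose that the mean rewards are $v_a$ for $a\ne J$ and $u_J$ for $J$, where all $u_a,v_a$ are fixed. Let $U'\subseteq U$ satisfy $|u_j-v_j|\le\Delta$ for $j\in U'$. If $\Delta^2y\le\kappa/50$, then*
$$\Pr(J\in U'\text{ and the block is solved})\le0.6 .$$

*Proof.* Modify the router so that it makes no more than $y$ queries in the block. This changes nothing on cheap blocks. Let $P_j$ be the law of its observations and actions given $J=j$. Let $P_0$ be that law when all means equal $v_a$.

Let $O_j$ count the distinct rewards of expert $j$ from this block that it reads. Then $\sum_jO_j\le ky$. Since the prompt is constant, each unread reward is independent of the router's view. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le\Delta^2\,\mathbb E_0O_j/2$ for $j\in U'$.

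The events $A_j$ that $j$ is served in more than half of the rounds are disjoint. By Pinsker's inequality and Cauchy–Schwarz,
$$\frac1{|U|}\sum_{j\in U'}P_j(A_j)\le\frac1{|U|}+\frac\Delta2\sqrt{\frac{ky}{|U|}}\le\frac12+\sqrt{\frac{\Delta^2y}{2\kappa}}\le0.6 .\qquad∎$$

**Part (a).** Take $B=d$, with prompt $e_i$ and hidden expert $J_i$ in block $i$. Set
$$\theta_{a,i}=\epsilon\,\mathbf 1[a=J_i],\qquad\epsilon^2=\frac{\kappa d}{500m}.$$
There are at most $1+3d/K$ phases, so $\|\theta_a\|^2\le(Kd+3d^2)/(500m)\le1/4$.

Lemma A.4 applies with $v_a=0$, $u_a=\Delta=\epsilon$ and $U'=U$. In expectation, at least $0.3B$ blocks are cheap and unsolved. Each costs at least $n\epsilon/2$. For some choice of the hidden experts, the regret is therefore at least $0.075\,T\epsilon=\Omega(\sqrt{\kappa dTz})$.

**Part (b).** Put $D=\lfloor\psi^2\rfloor$. If $D<C\log K\le d$, then $D=\lfloor\sqrt{Kz}\rfloor$, which forces $K$ to be bounded by an absolute constant. In that case $\psi=O(\sqrt z)$, and part (a) suffices. So assume $D\ge C\log K$, with $C$ sufficiently large.

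*The parameters.* Use $\lfloor d/D\rfloor$ phases of $\lfloor K/2\rfloor$ blocks, and give each phase its own $D$ coordinates. Then
$$\frac{Kd}{6D}\le B\le\frac{Kd}{2D}.$$
Set
$$\omega^2=10^{-4}\frac D{nk},\qquad\epsilon=\frac{\omega\sqrt D}5 .$$
Draw the parameters independently from $\mathcal N(0,\omega^2I_d)$. We have $\omega^2d\le10^{-4}Kd^2/T\le10^{-4}$. Since $\Pr(\chi_d^2\ge5d)\le e^{-d}$, the event
$$\mathcal A=\{\max_a\|\theta_a\|\le1/2\}$$
has probability at least $1-Ke^{-d}\ge0.99$. We do not condition on $\mathcal A$ until the end.

*The users.* Fix a block, and restrict all vectors to the coordinates of its phase. For $a\in U$, let $\mathcal O_a$ be the set of earlier rounds $s$ of this phase with $a\in G_s$, whether queried or not. Define
$$\Sigma_a=\Big(\omega^{-2}I+\sum_{s\in\mathcal O_a}x_sx_s^\top\Big)^{-1},\qquad\bar\theta_a=\Sigma_a\sum_{s\in\mathcal O_a}r_{s,a}x_s .$$
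The users draw $J$ and repeat the prompt
$$x=g/\|g\|,\qquad g=\Sigma_J^{-1/2}(\theta_J-\bar\theta_J).$$
This rule does not use the queries. In the bandit setting, it uses only rewards of served experts.

*The prompt hides $J$.* Let $\mathcal H$ contain:

- the router's coins and all earlier hidden experts;
- all parameter coordinates of earlier phases, and the current-phase parameters of experts outside $U$;
- all earlier prompts, actions and rewards $(r_{s,a})_{a\in G_s}$.

Earlier prompts and actions are functions of the other variables in $\mathcal H$. The parameters of experts in $U$ thus enter the joint density only through their priors and the Gaussian reward likelihoods. Given $\mathcal H$, they are independent with laws $\mathcal N(\bar\theta_a,\Sigma_a)$. Consequently, $g$ is standard Gaussian and independent of $(\mathcal H,J,(\theta_a)_{a\ne J})$.

Form $\theta'$ from $\theta$ by replacing $\theta_J$ with a fresh draw from $\mathcal N(\bar\theta_J,\Sigma_J)$. Given $\mathcal H$, the variables $J$, $g$ and $\theta'$ are independent, and $\theta'$ has the same law as $\theta$. Define
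$$v_a=\langle\theta_a',x\rangle\quad(a\in[K]),\qquad u_j=\langle\bar\theta_j+\Sigma_j^{1/2}g,\,x\rangle\quad(j\in U).$$
Given $(\mathcal H,g,\theta')$, these numbers are fixed and $J$ is still uniform on $U$. The mean rewards are $v_a$ for $a\ne J$ and $u_J$ for $J$, as Lemma A.4 requires.

*The hidden expert has an advantage.* Each of the following five statements fails with probability at most $0.01$.

1. $\max_a|v_a|\le\epsilon$. Each $v_a$ is $\mathcal N(0,\omega^2)$, so the failure probability is at most $2Ke^{-D/50}$.
2. $\|\theta_J\|\le2\omega\sqrt D$. This is a $\chi^2_D$ tail bound, since $J$ is independent of $\theta$.
3. $\|g\|^2\ge D/2$. This is also a $\chi^2_D$ tail bound.
4. $|\langle\bar\theta_J,x\rangle|\le10\omega$. The vector $x$ is uniform on the sphere and independent of $(\mathcal H,J)$. So the second moment is $\mathbb E\|\bar\theta_J\|^2/D\le\mathbb E\|\theta_J\|^2/D=\omega^2$.
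5. $x^\top\Sigma_J^{-1}x\le2/\omega^2$. We have $\sum_{a\in U}|\mathcal O_a|\le knK/2$, so $\mathbb E|\mathcal O_J|\le kn$. Hence $\mathbb E\sum_{s\in\mathcal O_J}\langle x_s,x\rangle^2\le kn/D=10^{-4}/\omega^2$, and Markov's inequality applies.

By Jensen's inequality, $x^\top\Sigma_J^{1/2}x\ge(x^\top\Sigma_J^{-1}x)^{-1/2}$. When all five statements hold and $D\ge10^4$,
$$u_J=\langle\bar\theta_J,x\rangle+\|g\|\,x^\top\Sigma_J^{1/2}x\ge\frac{\omega\sqrt D}2-10\omega\ge2\epsilon,\qquad u_J\le\|\theta_J\|\le10\epsilon .$$
Call the block *separated* if $\max_a|v_a|\le\epsilon$ and $2\epsilon\le u_J\le10\epsilon$. It is separated with probability at least $0.95$.

*The budget is insufficient.* Condition on $(\mathcal H,g,\theta')$. Let $U'$ contain the values of $J$ for which the block is separated, and take $\Delta=11\epsilon$. Since $nB\ge T/2$ and $D^2\le Kz$,
$$\Delta^2y=\frac{121}{25}\cdot10^{-4}\,\frac{D^2}{nk}\cdot\frac{10m}B\le\frac{D^2}{100\,zk}\le\frac\kappa{100}.$$
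By Lemma A.4, the block is both separated and solved with probability at most $0.6$.

For a uniformly chosen block, consider the event that $\mathcal A$ holds and the block is separated, cheap and unsolved. Its probability is at least
$$1-0.01-0.05-0.1-0.6=0.24 .$$
Such a block costs at least $n\epsilon/2$, and no round has a negative gap. Thus the expected cumulative gap multiplied by $\mathbf 1_{\mathcal A}$ is at least $0.06\,T\epsilon$. Some fixed parameter in $\mathcal A$ therefore has at least this regret. Finally, $n\le T/B$ and $D\ge\psi^2/2$ give
$$T\epsilon=\frac{TD}{500\sqrt{nk}}\ge\frac D{500}\sqrt{\frac{TB}k}\ge\frac1{500}\sqrt{\frac{\kappa dTD}6}=\Omega\big(\sqrt{\kappa dT}\,\psi\big).\qquad∎$$

### A.4 Proof of Proposition 5.1

Let $\theta_1=1/4$ and $\theta_2=0$, with noise uniform on $\{-1,1\}$. Call a round *misleading* if expert 1 is served and has noise $-1$, or expert 2 is served and has noise $+1$.

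Fix $0.9\le y_1<\dots<y_{2m}\le1$, and split time into $m$ windows of length $z$. The first prompt of window $j$ is $y_{2j-1}$. If that round is not misleading, the second prompt is $y_{2j}$. Every other prompt is $1/2$. Each use of expert 2 costs at least $1/8$.

For positive scalar prompts, neither algorithm's choice depends on the prompt, so it changes only after a query. Each window is therefore served by one expert and ends with one query. The determinant rule selects the largest eligible prompt. This is the first round of the window if that round is misleading, and the second round otherwise.

For the queried round, $x$ times the served expert's noise thus has conditional mean $-y_{2j-1}/2\le-0.45$ if expert 1 is served. The mean is $y_{2j-1}/2\ge0.45$ if expert 2 is served. The corresponding mean for the unserved expert is zero.

$\mathtt{LimFullFeed}$ serves expert 1 only if $\sum_sx_s(r_{s,1}-r_{s,2})\ge0$, where the sum is over queried rounds. The increments are bounded and have conditional mean at most $0.25-0.45=-0.2$. By Azuma's inequality, the sum is nonnegative after $j$ queries with probability $e^{-\Omega(j)}$. So expert 1 serves $O(1)$ windows in expectation.

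For $\mathtt{LimBanFeed}$, the prescribed width $\beta'$ satisfies $6\log T\le\beta'^2=O(\lambda+\log T)$. After $j$ queries of expert $a$, its index has the sign of
$$\sum_sx_sr_{s,a}+\beta'\sqrt{V},\qquad\text{where }\lambda+0.81j\le V\le\lambda+j .$$

For expert 2, the increments lie in $[-1,1]$ and have nonnegative conditional mean. By the Azuma–Hoeffding inequality, its index is nonpositive after $j$ queries with probability at most $e^{-0.81\beta'^2/2}\le T^{-2}$. It therefore stays positive throughout, except with probability $1/T$.

For expert 1, the increments have conditional mean at most $-0.2$. Take $j_0=\lceil C'(\lambda+\log T)\rceil$, with $C'$ a large constant. If expert 1 receives $j_0$ queries, then, except with probability $1/T$, its sum is at most $-0.1j_0<-\beta'\sqrt{\lambda+j_0}$. Its index is then negative, and it is never served again. Hence expert 1 serves $O(\lambda+\log T)$ windows in expectation. ∎

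## Appendix B Related Work

Prediction with a feedback budget was analyzed by Cesa-Bianchi et al. (2005) and Audibert and Bubeck (2010). Their bounds have no contexts and scale as $T/\sqrt m$. Our users resemble the non-oblivious opponents of that literature, who react to past predictions. Efroni et al. (2021) study linear bandits with a query budget and adversarial contexts. The routing model with look-back is due to Wei et al. (2026).

The closest work is Jin (2026), which treats general action menus with a shared parameter and feedback in every round. It proves the rate $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $2\le K\le d$ and $T\ge d^2$. Applied in dimension $Kd$, its upper bound gives $\tilde O(K^{3/4}\sqrt{dT})$ for our bandit setting at $m=T$.

Planting the whitened posterior error in a hidden action is Jin's idea. So are the repair lists and the transfer of their bonuses to the served action. Enumerating mistake sequences goes back to Ben-David et al. (2009). In our lower bound, all experts share one prompt, the attack uses the rewards of all $T$ rounds, and detection uses only $m$. Our contribution is the resulting dependence on $m$, together with a router that attains it.

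Lemma A.3 is a Euclidean version of the estimator–corrector–learner hierarchy of Gribelyuk et al. (2026), in which corrections also become geometrically rarer from level to level. Their theorems on adaptive data analysis give additive error for bounded queries. We need error on the scale of a query's standard deviation, which can be $\sqrt d$ times smaller than its range. We therefore prove the lemma directly, using the description-length method of Dwork et al. (2015). Nikolov and Tang (2026) use a related layered construction for private release of adaptive linear queries.

Dyadic aggregation is standard in continual observation (Dwork et al., 2010), and sampling by online leverage scores follows Cohen et al. (2016). The Gaussian mixture supermartingale in Step 2 is the one used by Abbasi-Yadkori et al. (2011). Lemma A.1 adapts Tropp's (2012) matrix Chernoff argument to a changing normalization.
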